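# Low ℓ₁-Norm and Sparsifiability on Average

Claude

*Autonomous unpublished manuscript*

**Abstract**

How many features must be read, on average, to come within $\epsilon$ of the loss of a linear predictor with $\ell_1$-norm $B$? For the hinge loss we show that the answer is $\Theta(B^2/\epsilon)$, whereas a hard budget requires $\Theta(B^2/\epsilon^2)$ features even for adaptive, nonlinear predictors. We then give upper and lower bounds for general convex Lipschitz losses, which match under a nondegeneracy condition. The hard budget is governed by the curvature of the loss. The average cost is governed by the same quantity, except that every interval may discard one kink. The first characterization is tight up to constants. The second is tight up to one logarithm, and we show that this logarithm cannot be removed.

## 1 Introduction

One reason to want a sparse predictor is that features cost money, as medical tests do. Shalev-Shwartz and Srebro [14] showed that, for a Lipschitz loss, a linear predictor with $\ell_1$-norm $B$ can be replaced by one that uses $O(B^2/\epsilon^2)$ features and loses at most $\epsilon$. They also gave a distribution on which every linear predictor needs this many.

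Their example is hard only for linear predictors. Its features are independent noisy copies of a binary label, each with correlation $1/B$, so a majority vote over $O(B^2\log(1/\epsilon))$ of them already has loss $\epsilon$. Moreover, a clinic can order tests one at a time, and it pays for the average number of tests per patient. Does the quadratic cost survive these freedoms? If the answer depends on the loss, which property of the loss decides it?

We answer with two explicit measures of curvature, one for a hard budget and one for the average cost. Our upper bounds come from procedures that never see the data distribution. Our lower bounds hold even for predictors that know it. The table lists some consequences, all tight up to absolute constants.

| Loss | Hard budget | Average cost |
|---|---|---|
| hinge | $B^2/\epsilon^2$ | $B^2/\epsilon$ |
| absolute error, $k\ge2$ equally spaced labels | $B^2/\epsilon^2$ | $B^2\min\{k/\epsilon,\,1/\epsilon^2\}$ |
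| hinge smoothed over width $h\ge C\epsilon$ | $B^2/(h\epsilon)$ | $B^2/(h\epsilon)$ |
| logistic | $B^2/\epsilon$ | $B^2/\epsilon$ |
| hinge plus logistic | $B^2/\epsilon^2$ | $B^2\log(1/\epsilon)/\epsilon$ |

Thus a sharp kink is cheap on average, and rounding it off can make it much more expensive.

**Related work** Sparsification by sampling goes back to Maurey [10] and was used for boosting by Schapire et al. [13]. The rate $B^2/\epsilon$ is known for the squared loss [5] and for smooth losses [15]. The latter paper handles the hinge loss by smoothing, which gives $B^2/\epsilon^2$. Our Theorem 1(a) is a routine refinement of these bounds. Reyzin [11] samples an ensemble to meet a test-time budget, and Pelossof and Ying [9] stop evaluating a linear predictor once its sign is clear. Their guarantees concern classification errors. Cesa-Bianchi et al. [2] study attribute budgets in training and in prediction.

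The closest precedent for our hinge rate comes from Bernoulli factories [7]. Huber [4] turns a $p$-coin into a $Cp$-coin with $O(C/\epsilon)$ expected flips under the promise $Cp\le1-\epsilon$, and shows that the dependence on $\epsilon$ is optimal. This anticipates the exponent in the first row of the table, but not the dependence on a general loss.

Our procedure combines two known devices: Russian roulette [6, 12], and sampling more heavily near a threshold [1, 3]. Nguyen [8] also combines pilot tests with roulette, crediting Dewasurendra for screening by distance to a kink. For two families of convex penalties, that paper shows that the location of curvature affects the cost of estimating a nested expectation. Such estimators may use signed corrections to the value of a convex function. Here a single prediction is fed into the loss, and it must be good for every label.

## 2 Problem Setting

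Instances are vectors $\mathbf x\in[-1,1]^n$, and labels lie in an arbitrary set $\mathcal Y$. The loss $L:\mathbb R\times\mathcal Y\to\mathbb R_+$ is convex and $\lambda$-Lipschitz in its first argument. We assume $0<\epsilon\le\lambda B$, since otherwise predicting zero suffices. The letter $C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to absolute constants.

An *adaptive predictor* is a randomized algorithm that reads coordinates of $\mathbf x$ one at a time and outputs a real number $g$. Let $N_{\rm avg}(B,\epsilon)$ be the infimum of the numbers $N$ with the following property. For every $n$, every distribution $\mathcal D$ of $(\mathbf x,y)$ and every $\mathbf w$ with $\|\mathbf w\|_1\le B$, some adaptive predictor reads at most $N$ features in expectation and satisfies
$$\mathbb E\,L(g,y)\le \mathbb E\,L(\langle\mathbf w,\mathbf x\rangle,y)+\epsilon .$$
Expectations are over both $\mathcal D$ and the predictor's randomness. Define $N_{\max}(B,\epsilon)$ likewise, with at most $N$ features read on every run.

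Let $\mu_y$ be the second derivative of $L(\cdot,y)$, a measure of total mass at most $2\lambda$. Its atoms are the kinks of the loss. For an interval $I$, let $\Lambda^0_I(\epsilon)$ and $\Lambda^1_I(\epsilon)$ be the least $\Lambda\ge0$ such that every compact interval $J\subseteq I$ satisfies, respectively,
$$|J|\,\sup_y\mu_y(J)\le\epsilon+\Lambda|J|^2, \tag{1}$$
$$\min_{c\in J}\ \sup_y\int_J|z-c|\,d\mu_y(z)\le\epsilon+\Lambda|J|^2 . \tag{2}$$
We omit $I$ when $I=\mathbb R$. Condition (1) is $\Lambda$-smoothness up to error $\epsilon$. Condition (2) does not charge for curvature at one point $c$, which must be the same for all labels. We call its left-hand side the *spread* of $J$, and a minimizer $c$ a *center* of $J$. Always $\Lambda^1_I\le\Lambda^0_I\le\lambda^2/\epsilon$.

## 3 Guaranteed Adaptive Procedure

Fix $\mathbf w\ne0$ and $\mathbf x$, and write $\theta=\langle\mathbf w,\mathbf x\rangle$. A *probe* draws $i$ with probability $|w_i|/\|\mathbf w\|_1$ and returns $\|\mathbf w\|_1\,\mathrm{sign}(w_i)x_i$. Probes lie in $[-B,B]$ and have mean $\theta$.

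To see the idea, suppose that $\theta$ is at distance $r$ from a kink $c$ of the hinge loss. Finding out which side it is on takes about $B^2/r^2$ probes. We do this work only with probability $q$, in which case we multiply the estimated displacement from $c$ by $1/q$. Otherwise we predict $c$. The expected loss is unchanged as long as the prediction stays on the same linear piece. This allows $q\approx r$, and the cost falls to $B^2/r$.

Formally, the procedure has levels $k=0,\dots,K$ and survival probabilities $1=q_0\ge\dots\ge q_K>0$. Put
$$\rho=\epsilon/\lambda,\qquad r_k=2^{K-k}\rho,\qquad \ell_k=K-k+1,\qquad b_k=\lceil4B^2/r_k^2\rceil .$$
A batch at level $k$ consists of $b_k$ fresh probes. Let $X_{k,j}$ be the average of the first $j$ such batches, and let $X_k=X_{k,\ell_k}$. Hoeffding's inequality gives
$$\mathbb P(|X_{k,j}-\theta|>t\,r_k)\le2e^{-2jt^2}. \tag{3}$$

The procedure first computes the pilot estimate $X_0$. From it, by a rule specified later, it selects an *anchor* $c$ and a last level $k^*\le K$. Test $0$ *fires* if $|X_0-c|\ge3r_0$. For $k\ge1$, test $k$ draws up to $\ell_k$ batches, quits as soon as $|X_{k,j}-c|<3r_k$, and fires if this never happens. The procedure draws $U$ uniformly from $[0,1]$ and does the following for $k=0,1,\dots$:

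1. If $U>q_k$, output $c$ and stop.
2. Run test $k$. If it fires or $k=k^*$, compute the average $X'$ of $\ell_k$ fresh level-$k$ batches, output $c+(X'-c)/q_k$, and stop.

**Theorem 1** *Let $\Lambda>0$.*

*(a) If $\Lambda\ge\Lambda^0(\epsilon)$, then $N_{\max}(B,C\epsilon)\le\lceil B^2\Lambda/\epsilon\rceil$.*

*(b) If $\Lambda\ge\Lambda^1(\epsilon)$, then*
$$N_{\rm avg}(B,C\epsilon)\lesssim\Big(1+\frac{B^2\Lambda}{\epsilon}\Big)\log\Big(2+\frac{\lambda^2}{\Lambda\epsilon}\Big).$$

*(c) If all $\mu_y$ are supported on a set $Z$ whose points are at least $d$ apart, where $0<d\le B$, then $N_{\rm avg}(B,C\epsilon)\lesssim\lambda B^2/(d\epsilon)$.*

*In each case the predictor does not depend on $\mathcal D$. For every fixed $(\mathbf x,y)$ it is unbiased for $\langle\mathbf w,\mathbf x\rangle$ and meets both the loss bound and the cost bound.*

We note some consequences before giving the proof. Part (a) with $\Lambda=\lambda^2/\epsilon$ recovers the bound $O(\lambda^2B^2/\epsilon^2)$ of [14]. For the hinge loss, part (c) reduces this to $O(B^2/\epsilon)$ on average, with no margin or noise assumption.

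Part (b) shows that *every* fixed convex Lipschitz loss with finitely many labels has $N_{\rm avg}=o(\epsilon^{-2})$. Indeed, $\sum_y\mu_y$ is then a finite measure. For each $\eta>0$, all sufficiently short intervals therefore have mass at most $\eta$ outside a single point. Hence $\Lambda^1(\epsilon)\le\eta^2/\epsilon$ for small $\epsilon$, and $\eta^2\log(2+\lambda^2/\eta^2)$ tends to zero with $\eta$.

**Proof of Theorem 1** If $g$ has mean $\theta$, then
$$\mathbb E L(g,y)-L(\theta,y)=\int G\,d\mu_y,\qquad G(z)=\mathbb E(g-z)_+-(\theta-z)_+=\mathbb E(z-g)_+-(z-\theta)_+ . \tag{4}$$
The function $G$ is $1$-Lipschitz, and $G(z)\le\mathbb E(|g-\theta|-|z-\theta|)_+$.

*Part (a).* Let $h=\sqrt{\epsilon/\Lambda}$ and average $\lceil B^2/h^2\rceil$ probes. Hoeffding's inequality gives $G(z)\lesssim h\,e^{-(z-\theta)^2/2h^2}$. By (1), every interval $J$ of length $h$ has $h\mu_y(J)\le2\epsilon$. Summing over a partition of the line bounds (4) by $C\epsilon$.

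For the other parts, imagine that all tests are run in advance. Let $\kappa$ be the first level at which a test fires or $k^*$ is reached. Call the run *forced* if test $\kappa$ does not fire. The output is
$$g=c+\mathbf 1\{U\le q_\kappa\}\,(X'-c)/q_\kappa ,$$
so it has mean $\theta$ conditionally on the tests. We apply (4) under this conditioning. Put $V=1+|\theta-c|/r_\kappa$ if $\kappa\ge1$, and $V=1$ otherwise.

Lemma 1 below shows that $\mathbb EV^2\lesssim1$ and supplies an absolute constant $A\ge4$. Lemma 2 supplies a random variable $\zeta\ge0$ with $\mathbb E\zeta\lesssim\rho$ such that
$$G(z)\le\zeta+|z-c|+\mathbf 1\{\text{forced}\}\,r_\kappa/\sqrt{\ell_\kappa}\qquad\text{always}, \tag{5}$$
$$G(z)\le\zeta\qquad\text{if }\kappa=0\text{ and }|z-X_0|>2r_0, \tag{6}$$
$$G(z)\le\zeta+Vr_\kappa\,\mathbf 1\big\{|z-c|\le\min(V,A\sqrt{\ell_\kappa})\,r_\kappa/q_\kappa\big\}\qquad\text{if }\kappa\ge1. \tag{7}$$
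The term $\zeta$ contributes at most $2\lambda\mathbb E\zeta\lesssim\epsilon$ to the expected excess loss. It remains to choose the parameters.

*Part (c).* If $d\le A\rho$, use part (a) with $\Lambda=\lambda^2/\epsilon$. Otherwise take the largest $K$ for which $Ar_0\sqrt{\ell_0}<d$, so that $d\asymp r_0\sqrt{\ell_0}$. We may assume $Z\neq\emptyset$. Let $c$ be a point of $Z$ nearest to $X_0$, and set
$$k^*=K,\qquad q_k=\frac{r_k\sqrt{\ell_k}}{r_0\sqrt{\ell_0}} .$$
By (5), $G(c)\le\zeta+\rho$. Every other $z\in Z$ satisfies $|z-X_0|\ge d/2>2r_0$ and $|z-c|\ge d>A\sqrt{\ell_\kappa}\,r_\kappa/q_\kappa$. Hence $G(z)\le\zeta$ by (6) or (7), and the excess loss is $O(\epsilon)$. Since $r_k\le B$, the expected number of probes is at most
$$2\sum_kq_k\ell_kb_k\lesssim\frac{B^2}{d}\sum_k\frac{\ell_k^{3/2}}{r_k}\lesssim\frac{B^2}{d\rho}.$$

*Part (b).* If $\Lambda>\lambda^2/\epsilon$, use part (a). Otherwise take the largest $K$ for which $r=r_0$ satisfies $\Lambda r^2\le\epsilon$, so that $\epsilon<4\Lambda r^2$. Set $q_k=4^{-k}$. With $i=\lfloor X_0/r\rfloor$, let $c$ be a center of $J=[(i-10)r,(i+10)r]$. The spread of $J$ is at most $401\epsilon$. Put
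$$M=\sup_y\mu_y([c-r,c+r]),\qquad R_k=A\sqrt{\ell_k}\,r_k/q_k=A\sqrt{\ell_k}\,2^kr .$$
Let $k^*$ be the least $k<K$ with $M\le68\Lambda R_{k+1}$, or $K$ if there is none.

Consider first the integral of $G$ over $J$. Outside $[c-r,c+r]$ the last term of (5) is at most $|z-c|$. Apart from $\zeta$, the integral is therefore at most
$$802\epsilon+\mathbf 1\{\text{forced}\}\,Mr_\kappa/\sqrt{\ell_\kappa}.$$
A forced run has $\kappa=k^*$. If $k^*=K$, the last term is at most $2\lambda\rho=2\epsilon$. If $k^*<K$, it is at most $68\Lambda R_{\kappa+1}r_\kappa/\sqrt{\ell_\kappa}\lesssim\Lambda r^2\le\epsilon$.

Next consider the complement of $J$. If $\kappa=0$, then (6) applies there. Suppose $\kappa\ge1$. Then $[c-2r,c+2r]\subseteq J$, and $M>68\Lambda R_\kappa$ because $\kappa-1<k^*$. We show that this large mass near $c$ forces the surrounding curvature to be small.

For $h\in\{2r,4r,8r,\dots\}$ let $S_h=\{z:h<|z-c|\le2h\}$. A center of $[c-2h,c+2h]$ is at distance at least $h/4$ from either $[c-r,c+r]$ or $S_h$. By (2),
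$$\frac h4\min\Big\{M,\ \sup_y\mu_y(S_h)\Big\}\le\epsilon+16\Lambda h^2\le17\Lambda h^2 .$$
Thus $\mu_y(S_h)\le68\Lambda h$ whenever $h\le R_\kappa$. Summing over $h$ gives
$$\mu_y(\{z:2r<|z-c|\le R\})\le136\Lambda R\qquad\text{for all }0<R\le R_\kappa .$$
By (7), the complement of $J$ contributes, apart from $\zeta$, at most
$$Vr_\kappa\cdot136\Lambda Vr_\kappa/q_\kappa=136V^2\Lambda r^2,$$
whose expectation is $O(\epsilon)$.

Finally we bound the cost. A batch at level $k$ is drawn only if $U\le q_k$, and $q_kb_k\le b_0$. So the expected cost is at most $b_0$ times the expected number of batches drawn when step 1 is omitted. These batches are of three kinds.

- The pilot and $X'$ use at most $2\ell_0$ batches.
- If $|\theta-c|<2r_k$, then test $k\ge1$ draws more than $j$ batches only if $|X_{k,j}-\theta|>r_k$. By (3), all such tests together draw $O(K)$ batches in expectation.
- At most $V$ levels $1\le k\le\kappa$ have $|\theta-c|\ge2r_k$, and each draws at most $\ell_0$ batches.

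The expected cost is $O(b_0\ell_0)$, which is the claimed bound. □

**Lemma 1** *There is an absolute constant $A\ge4$ such that, for any choice of parameters, $\mathbb EV^2\lesssim1$ and $\mathbb E[V\mathbf 1\{V>A\sqrt\ell\}]\lesssim e^{-\ell}$ for all $\ell\ge1$.*

**Proof** Let $t\ge8$ and suppose $V>t+1$, so that $\kappa\ge1$. Let $k$ be the least index with $|\theta-c|>tr_k$. This index is determined by the pilot, and $k\le\kappa$.

If $k\le1$, then $|X_0-\theta|>(t/2-3)r_0$, because test $0$ did not fire. If $k\ge2$, then test $k-1$ did not fire, so $|X_{k-1,j}-\theta|>(t/2-3)r_{k-1}$ for some $j$. Apply (3), in the second case conditionally on the pilot and with a union bound over $j$. This gives $\mathbb P(V>t+1)\le5e^{-2(t/2-3)^2}$, and both claims follow by integration. □

**Lemma 2** *Eqs. (5)–(7) hold with*
$$\zeta=\sum_{k=0}^K\Big[(|X_k-\theta|-r_k)_++r_ke^{-2\ell_k}+r_kV\mathbf 1\{V>A\sqrt{\ell_k}\}\Big],$$
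*and $\mathbb E\zeta\lesssim\rho$.*

**Proof** Integrating (3) gives $\mathbb E(|X_k-\theta|-r_k)_+\le r_ke^{-2\ell_k}$. With Lemma 1, this yields $\mathbb E\zeta\lesssim\rho\sum_{\ell\ge1}2^\ell e^{-\ell}\lesssim\rho$.

Now condition on the tests. The same integration gives, for every real $t$,
$$\mathbb E(|X'-\theta|-t)_+\le(r_\kappa-t)_++r_\kappa e^{-2\ell_\kappa}. \tag{8}$$

For (5) it suffices to bound $G(c)$. By symmetry assume $\theta\ge c$. Then
$$G(c)=\mathbb E(c-X')_+\le\mathbb E(|X'-\theta|-|\theta-c|)_+ .$$
This is always at most $\mathbb E|X'-\theta|\le r_\kappa/\sqrt{\ell_\kappa}$. If test $\kappa$ fired, then $r_\kappa-|\theta-c|\le|X_\kappa-\theta|-2r_\kappa$, and (8) gives $G(c)\le\zeta$.

For (6) we have $g=X'$ and $r_0-|z-\theta|\le|X_0-\theta|-r_0$. Apply (8) with $t=|z-\theta|$.

For (7), use $G(z)\le\mathbb E(g-z)_+$ when $z\ge c$, and $G(z)\le\mathbb E(z-g)_+$ otherwise. In both cases (8) gives
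$$G(z)\le\mathbb E(|X'-c|-q_\kappa|z-c|)_+\le(Vr_\kappa-q_\kappa|z-c|)_++r_\kappa e^{-2\ell_\kappa}.$$
If $V>A\sqrt{\ell_\kappa}$, the right-hand side is at most $\zeta$. Otherwise it is at most the right-hand side of (7). □

## 4 Tightness and Contrasting Examples

Curvature can be irrelevant in a region where moving the prediction lowers the loss for all labels at once, so a lower bound needs a condition. Call $L$ *two-sided* on a compact interval $I$ of positive length, with slope $s>0$, if there are labels $y_+,y_-$ such that $L(\cdot,y_+)$ has slope at least $s$ and $L(\cdot,y_-)$ has slope at most $-s$ throughout the interior of $I$. The hinge loss is two-sided on $[-1,1]$ with $s=1$.

**Theorem 2** *Let $L$ be two-sided on $I\subseteq[-B/2,B/2]$ with slope $s$, and let $\epsilon'=C\lambda\epsilon/s$. Then*
$$N_{\max}(B,\epsilon)\gtrsim\frac{B^2\Lambda^0_I(\epsilon')}{\epsilon'},\qquad N_{\rm avg}(B,\epsilon)\gtrsim\frac{B^2\Lambda^1_I(\epsilon')}{\epsilon'} .$$

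To compare this with Theorem 1, suppose that every $\mu_y$ has density at most $\beta$ outside $I$. Then $\Lambda^i(\epsilon)\le\Lambda^i_I(\epsilon)+\beta+\epsilon/|I|^2$ for $i=0,1$. Unless all the curvature in $I$ sits at a single point, $\Lambda^i_I(\epsilon)$ is bounded away from zero for small $\epsilon$, and the extra terms are absorbed. So for each such loss, up to constant factors in the cost and in $\epsilon$, the hard budget is $B^2\Lambda^0/\epsilon$, and the average cost lies between $B^2\Lambda^1/\epsilon$ and $B^2\Lambda^1\log(1/\epsilon)/\epsilon$.

The proof uses two lemmas, proved in Appendix A. A *coin procedure* is a randomized algorithm that observes i.i.d. signs of mean $\theta/B$, stops after a bounded random number $T$ of them, and outputs $g$. Put $\gamma=12\lambda\epsilon/s$.

**Lemma 3** *Under the conditions of Theorem 2, let $\Theta\subset I$ and $\mathcal Y_0\subseteq\mathcal Y$ be finite, and let $N>N_{\rm avg}(B,\epsilon)$. Some coin procedure satisfies, for all $\theta\in\Theta$,*
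$$\mathbb E_\theta T\le3N,\qquad|\mathbb E_\theta g-\theta|\le\frac{\gamma}{4\lambda},\qquad|\mathbb E_\theta\varphi(g)-\varphi(\theta)|\le\gamma .$$
*The last bound holds for every convex $2\lambda$-Lipschitz $\varphi$ with $\varphi''\le\mu_y$ for some $y\in\mathcal Y_0$. If $N>N_{\max}(B,\epsilon)$, we may also require $T\le N$.*

**Lemma 4** *Let $\theta,\theta'\in[-B/2,B/2]$.*

*(i) If $\mathbb E_\theta T\le3N$, the laws $P,P'$ of $g$ under $\theta,\theta'$ satisfy*
$$H^2:=\int(\sqrt{dP}-\sqrt{dP'})^2\le4N(\theta-\theta')^2/B^2 .$$
*Their total variation distance is at most $H$, and $(\mathbb E_\theta\psi-\mathbb E_{\theta'}\psi)^2\le2H^2(\mathbb E_\theta\psi^2+\mathbb E_{\theta'}\psi^2)$ for every bounded function $\psi$ of $g$.*

*(ii) Define the* natural midpoint *$\bar\theta$ by averaging $\operatorname{artanh}(\cdot/B)$ at $\theta$ and $\theta'$. Its distance from each of them is between $\frac37|\theta-\theta'|$ and $\frac47|\theta-\theta'|$. If $F\ge0$ depends only on the internal randomness and the first $\lfloor B^2/(\theta-\theta')^2\rfloor$ signs, then $(\mathbb E_{\bar\theta}F)^2\le4\,\mathbb E_\theta F\;\mathbb E_{\theta'}F$.*

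**Proof of Theorem 2** Each step applies Lemma 3 to the finitely many points and labels named in that step. These depend on the loss and on $N$, but not on the procedure.

**Hard budget:** Let $N>N_{\max}(B,\epsilon)$ and $h=\min\{B/(5\sqrt N),|I|/10\}$. Take $J=[u,u+h]\subseteq I$ and a label $y$, and put $m=\mu_y(J)$. After reflecting if necessary, $u+5h\in I$.

The function $\varphi(a)=\int_J(a-z)_+\,d\mu_y(z)$ vanishes at $u$ and is at most $5mh$ at $u+5h$. It is at least $mh$ at their natural midpoint, which exceeds $u+2h$. Lemmas 3 and 4(ii) give
$$(mh-\gamma)_+^2\le4\gamma(5mh+\gamma),$$
so $mh\le23\gamma$. An arbitrary $J\subseteq I$ is covered by at most $1+|J|/h$ such intervals. Hence
$$|J|\mu_y(J)\lesssim\gamma(1+|J|^2/h^2)\lesssim\gamma+\gamma N|J|^2/B^2,$$
which proves the first bound.

For the second bound let $N>N_{\rm avg}(B,\epsilon)$ and $\sigma=B/(4\sqrt N)$. Lemma 4(i) then reads $H\le|\theta-\theta'|/(2\sigma)$.

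**Short intervals:** We claim that every $J=[u,v]\subseteq I$ of length at most $\sigma$ has spread at most $4\gamma$. Fix a finite $\mathcal Y_0$. The laws of $g$ under $u$ and $v$ are within total variation distance $1/2$, so some probability measure $\nu$ is at most twice each of them.

The functions $\int_J(a-z)_+\,d\mu_y(z)$ and $\int_J(z-a)_+\,d\mu_y(z)$ vanish at $a=u$ and $a=v$ respectively. By Lemma 3, each has $\nu$-integral at most $2\gamma$. By Jensen's inequality, the mean $c$ of $\nu$ satisfies $\int_J|z-c|\,d\mu_y\le4\gamma$ for all $y\in\mathcal Y_0$. This remains true after clipping $c$ to $J$. Compactness of $J$ then gives one $c$ that works for all of $\mathcal Y$.

**Separated masses:** Let $[u,v]\subseteq I$ have length $d$, let $m>0$, and put $\delta=10\gamma/m$. We claim that
$$\mu_y([u,\xi])\ge m\quad\text{and}\quad\mu_{y'}([\xi+\delta,v])\ge m\qquad\Longrightarrow\qquad m\le112\,\gamma d/\sigma^2 . \tag{9}$$

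Choose a convex $\varphi$ with $\varphi''\le\mu_y$ that has slope $-m/2$ to the left of $u$ and slope $m/2$ to the right of $\xi$. We use the classical device of touching it from below by a parabola. Let $\theta$ minimize $\varphi(a)-m(a-u)^2/(8d)$ over $[u,v]$. The parabola has slope in $[0,m/4]$ there, so $\theta\le\xi$. Let $p$ be the parabola's slope at $\theta$, and put
$$D(a)=\varphi(a)-\varphi(\theta)-p(a-\theta),\qquad\psi(a)=\mathrm{clip}_{[u,v]}(a)-\theta .$$
Minimality on $[u,v]$, together with the slopes of $D$ outside it, gives
$$D(a)\ge\frac m{8d}\,\psi(a)^2+\frac m2(u-a)_+\qquad\text{for all }a .$$

Let $\theta'=\theta+\delta\le\xi+\delta$. Since $D(\theta)=0$ and $D(\theta')\le m\delta/2=5\gamma$, Lemma 3 yields
$$\mathbb E_\theta\psi^2+\mathbb E_{\theta'}\psi^2\le56\gamma d/m,\qquad\mathbb E_\theta(u-g)_+\le2\gamma/m .$$
The function $\int_{[\xi+\delta,v]}(a-z)_+\,d\mu_{y'}(z)$ vanishes at $\theta'$ and is at least $m(a-v)_+$. Hence $\mathbb E_{\theta'}(g-v)_+\le\gamma/m$. Both biases are at most $\gamma/(2m)$, because $m\le2\lambda$. Therefore
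$$\mathbb E_{\theta'}\psi-\mathbb E_\theta\psi\ \ge\ \delta-\frac\gamma m-\mathbb E_{\theta'}(g-v)_+-\mathbb E_\theta(u-g)_+\ \ge\ \frac\delta2 .$$
Lemma 4(i) now gives $\delta^2/4\le\frac{\delta^2}{2\sigma^2}\cdot\frac{56\gamma d}m$, which is (9).

**Long intervals:** Let $J=[u,v]\subseteq I$ have length $d>\sigma$. Take $m=120\gamma d/\sigma^2$, so that $\delta=10\gamma/m\le\sigma$. If $\mu_y(J)\le m$ for all $y$, the spread of $J$ is at most $md$. Otherwise let
$$\xi=\inf\{a\in J:\ \sup_y\mu_y([u,a])>m\}.$$
Then $\mu_y([u,\xi))\le m$ for all $y$. Applying (9) at points decreasing to $\xi$ shows that $\mu_y((\xi+\delta,v])\le m$ for all $y$. Using a center of the short interval $J\cap[\xi,\xi+\delta]$, we bound the spread of $J$ by $4\gamma+2md$.

Thus $\Lambda^1_I(4\gamma)\le240\gamma/\sigma^2=3840\,\gamma N/B^2$, which proves the second bound. □

In the examples below, $B\ge4$ and $\epsilon$ is smaller than an absolute constant.

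### 4.1 Isolated kinks are cheap only on average

Take the hinge loss and $I=[-1,1]$. The intervals $[1-h,1]$ give $\Lambda^0_I(\epsilon)\ge1/(4\epsilon)$. The interval $I$ itself has spread $1$, so $\Lambda^1_I(\epsilon)\gtrsim1$. Theorems 1 and 2 give
$$N_{\max}\asymp B^2/\epsilon^2,\qquad N_{\rm avg}\asymp B^2/\epsilon .$$

Now take the absolute error, with $k\ge2$ equally spaced labels running from $-1$ to $1$. Again $N_{\max}\asymp B^2/\epsilon^2$. The interval between two labels at distance $d$ has spread at least $d$. Choosing $d\ge2\epsilon'$ with $d\asymp\max\{1/k,\epsilon\}$ gives $\Lambda^1_I(\epsilon')\ge1/(2d)$. Together with Theorem 1(a) and (c), this shows
$$N_{\rm avg}\asymp B^2\min\{k/\epsilon,\ 1/\epsilon^2\}.$$
The case $k=2$ is the loss and label set of the lower bound in [14]. Its quadratic rate thus extends to all predictors with a hard budget. On average, it holds only once there are about $1/\epsilon$ labels.

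### 4.2 Smoothing a loss can raise its cost

For $0<h\le1$ let $L(a,y)=f(ya)$, where $f$ vanishes on $[1,\infty)$ and $f''=h^{-1}\mathbf 1_{[1-h,1]}$. This is the usual smoothed hinge loss, and $\Lambda^0\le1/h$. It is two-sided on $I=[-1+h/2,\,1-h/2]$ with slope $1/2$. The interval $[1-h,1-h/2]$ has spread at least $h/16$, so $\Lambda^1_I(\epsilon')\ge1/(8h)$ when $h\ge32\epsilon'$. In this range
$$N_{\rm avg}\asymp N_{\max}\asymp B^2/(h\epsilon).$$
In particular, changing the hinge loss uniformly by $O(\epsilon)$ can raise its average cost by a factor of order $1/\epsilon$.

### 4.3 The logarithm cannot be removed

Theorems 1(a) and 2 give $N_{\rm avg}\asymp N_{\max}\asymp B^2/\epsilon$ for the logistic loss. Its average cost is thus the same as that of the hinge loss. Their sum costs strictly more.

**Theorem 3** *The loss $L(a,y)=(1-ya)_++\log(1+e^{-ya})$, with $y=\pm1$, has $\Lambda^1(\epsilon)\le1/2$ and*
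$$N_{\max}\asymp B^2/\epsilon^2,\qquad N_{\rm avg}\asymp B^2\log(1/\epsilon)/\epsilon .$$

The proof is in Appendix B. Both ends of the range left open by Theorems 1(b) and 2 are therefore attained.

## 5 Discussion

The number of features needed to match a low-$\ell_1$-norm predictor depends on how features are paid for. A hard budget pays for all the curvature of the loss, and plain sampling is then optimal even among adaptive, nonlinear predictors. An average budget pays only for curvature that no single point can absorb. The saving relies on randomization: the loss guarantee holds in expectation, and an individual prediction may be far from $\langle\mathbf w,\mathbf x\rangle$.

Our characterization covers losses that are two-sided on an interval and smooth outside it. For other losses the upper bounds still hold, but we have not shown that they are tight. It would also be interesting to treat multiclass losses, whose kinks are intersecting hyperplanes.

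## A Proofs of the Auxiliary Lemmas

**Proof of Lemma 3** We use a minimax argument. Add $y_\pm$ to $\mathcal Y_0$. In the hard-budget case, consider only procedures with $T\le N$. To each procedure attach the vector
$$W(\theta,y)=\mathbb E_\theta L(g,y)-L(\theta,y)+\frac\epsilon N\,\mathbb E_\theta T,\qquad(\theta,y)\in\Theta\times\mathcal Y_0 .$$
The finite vectors of this kind form a convex set, and their coordinates are uniformly bounded below.

Suppose that none has all its coordinates below $3\epsilon$. Separation gives a probability vector $\pi$ with $\langle\pi,W\rangle\ge3\epsilon$ on the whole set. After a small perturbation, $\pi$ has full support and $\langle\pi,W\rangle\ge5\epsilon/2$ for every procedure.

Define $\mathcal D$ by drawing $(\theta,y)\sim\pi$ and then $n$ independent signs $x_i$ of mean $\theta/B$. The predictor $w_i=B/n$ has expected loss at most $\mathbb E_\pi L(\theta,y)+\lambda B/\sqrt n$. Take the adaptive predictor guaranteed for $(\mathcal D,\mathbf w)$ by the choice of $N$. Answering each newly requested coordinate with the next sign turns it into a coin procedure with $\langle\pi,W\rangle\le2\epsilon+\lambda B/\sqrt n$. For large $n$ this is a contradiction.

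So some procedure has $W<3\epsilon$ in every coordinate. Its output is integrable, because $L(\cdot,y_+)+L(\cdot,y_-)$ grows linearly in both directions. Let $b=\mathbb E_\theta g-\theta$. The subgradient inequality for $y_+$ and $y_-$ shows that one of these labels has excess loss at least $s|b|$. Hence
$$s|b|+(\epsilon/N)\,\mathbb E_\theta T\le3\epsilon,$$
which gives the first two claims.

Finally, $\varphi$ and $L(\cdot,y)-\varphi$ are convex, with Lipschitz constants at most $2\lambda$ and $3\lambda$. Applying Jensen's inequality to each gives
$$-2\lambda|b|\le\mathbb E_\theta\varphi(g)-\varphi(\theta)\le3\epsilon+3\lambda|b| .$$
Since $|b|\le3\epsilon/s$ and $s\le\lambda$, both ends are at most $\gamma$ in absolute value. □

**Proof of Lemma 4** Both parts are standard; part (i) is a two-point form of the sequential information inequality [16]. The Kullback–Leibler divergence $\Delta$ between single signs is at most their $\chi^2$-divergence, so
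$$\Delta\le\frac{(\theta-\theta')^2}{B^2-\theta'^2}\le\frac{4(\theta-\theta')^2}{3B^2}.$$
By Wald's identity and data processing, $H^2\le\mathrm{KL}(P\|P')\le\Delta\,\mathbb E_\theta T$. The rest of (i) follows from Cauchy–Schwarz applied to $dP-dP'=(\sqrt{dP}-\sqrt{dP'})(\sqrt{dP}+\sqrt{dP'})$.

For (ii), the derivative of $\operatorname{artanh}$ lies in $[1,4/3]$ on $[-1/2,1/2]$, which locates $\bar\theta$. The single-sign laws satisfy $p_{\bar\theta}=\sqrt{p_\theta p_{\theta'}}/\alpha$, where $\alpha=\sum\sqrt{p_\theta p_{\theta'}}\ge e^{-\Delta/2}$ by Jensen's inequality. For $j\le B^2/(\theta-\theta')^2$ signs, Cauchy–Schwarz gives $(\mathbb E_{\bar\theta}F)^2\le\alpha^{-2j}\,\mathbb E_\theta F\,\mathbb E_{\theta'}F$, and $\alpha^{-2j}\le e^{4/3}<4$. □

## B Proof of Theorem 3

**Curvature of the loss:** The measure $\mu_y$ is a unit atom at $y$ plus a density that is at most $1/4$ everywhere and at least $1/10$ on $[0,2]$. If $J$ contains at most one of the atoms, we place $c$ so that the atoms contribute nothing. If it contains both, then with $c=0$ they contribute $1\le|J|^2/4$. Hence $\Lambda^1\le1/2$, and Theorem 1(b) gives the upper bound on $N_{\rm avg}$.

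The loss is $2$-Lipschitz and two-sided on $[0,2]$ with slope $1/9$, so $\gamma\asymp\epsilon$. The atom at $1$ gives $N_{\max}\asymp B^2/\epsilon^2$ as in Section 4.1. It remains to bound any $N>N_{\rm avg}(B,\epsilon)$ from below.

**A sequence of scales:** Let $\theta_0=3/2$, and let $\theta_j$ be the natural midpoint of $1$ and $\theta_{j-1}$. Put $t_j=\theta_j-1$ and $n_j=B^2/t_{j-1}^2$. Then $t_j/t_{j-1}\in[3/7,4/7]$. The indices with $200\gamma\le t_j\le\sqrt\epsilon$ form a block $j_1\le j\le j_2$ of length $\asymp\log(1/\epsilon)$, with $j_1\ge2$. Take the procedure of Lemma 3 for $\Theta=\{1,\theta_0,\dots,\theta_{j_2}\}$, and let $\psi=\mathrm{clip}_{[1,2]}(g)-1$.

For $\theta=1+t\in\Theta$, apply Lemma 3 to the function with second derivative $\frac1{10}\mathbf 1_{[0,2]}$ whose value and slope vanish at $\theta$. This gives $\mathbb E_\theta(\psi-t)^2\le20\gamma$ and $\mathbb E_\theta(g-2)_+\le20\gamma$. Applying the lemma also to $(a-1)_+$ gives
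$$t-21\gamma\le\mathbb E_\theta\psi\le t+\gamma .$$

**Each scale needs long runs:** Let $j_1\le j\le j_2$. Lemma 4(ii) with $F=\psi\mathbf 1\{T\le n_j\}$ gives
$$(\mathbb E_{\theta_j}F)^2\le4\gamma(t_{j-1}+\gamma)\le t_j^2/16 .$$
Hence $\mathbb E_{\theta_j}[\psi\mathbf 1\{T>n_j\}]\ge t_j/2$. Since $\mathbb E_{\theta_j}\psi^2\lesssim\epsilon$, Cauchy–Schwarz yields
$$a_j:=n_j\,\mathbb P_{\theta_j}(T>n_j)\gtrsim n_jt_j^2/\epsilon\gtrsim B^2/\epsilon .$$

**The costs add up at the kink:** Put $e_j=n_j\mathbb P_1(T>n_j)$. Apply Lemma 4(ii) to $F=\mathbf 1\{T>n_j\}$. Since $1\le n_j/n_{j-1}\le49/9$, we get $a_j^2\le22\,e_ja_{j-1}$, and so $a_j\le11e_j+a_{j-1}/2$. Summing over the block gives
$$\sum_{j=j_1}^{j_2}a_j\le22\sum_{j=j_1}^{j_2}e_j+a_{j_1-1}.$$
The $n_j$ grow geometrically, so $\sum_je_j\lesssim\mathbb E_1T\le3N$. Markov's inequality gives $a_{j_1-1}\le3N$. Therefore $N\gtrsim B^2\log(1/\epsilon)/\epsilon$. □
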